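# A Sharp Volatility Threshold for the Projection Property in Multi-Line Distributionally Robust Reinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust stop-loss reinsurance on a weighted sum of $m$ nonnegative losses with given means and covariances. Without the sign constraint, the projection property reduces this problem to a univariate one. With the constraint, we show that the reduction has a sharp threshold. Let $1/r$ be the largest coefficient of variation of the losses.

If $r^2\ge 1+2\ln(2m)$, then, whatever the correlations, the aggregate can have any law with the right mean and variance that is supported within $r$ standard deviations of the mean. This gives an error bound for robust optimized certainty equivalents with bounded slopes, and an exact semidefinite formulation for mean-CVaR.

For every $c<2$, the condition $r^2\ge c\ln m$ permits arbitrary behavior. Every polytope spanned by finitely supported rational laws of mean zero and variance one is exactly the set of standardized aggregate laws of such a portfolio. Two strictly nested polytopes are NP-hard to tell apart, even when the moments come from a given sample. For mean-CVaR with a loading at which reinsurance is worthwhile, approximating the optimal risk margin within any constant factor is then NP-hard, even for positive definite covariance matrices.

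*MSC2020 subject classification*: 91G05, 60E15, 90C22, 90C60

## 1 Introduction

The theory of optimal reinsurance, beginning with Borch (1960) and Arrow (1963), takes the loss distribution as given. Its distributionally robust version evaluates a contract against all distributions compatible with a few statistics. For one nonnegative loss with known mean and variance, the robust stop-loss problem was treated by Liu and Mao (2022) for Value-at-Risk and Conditional Value-at-Risk (CVaR), and by Xie, Liu, Mao and Zhu (2023) for expectiles. Xie, Hu and Mao (2026) gave a reduction to three-point distributions for every *robust optimized certainty equivalent* (ROCE)

$$\rho(Y)=\sup_{\ell\in\Gamma}\inf_{t\in\mathbb R}\{t+\mathbb E[\ell(Y-t)]\}.$$

Here $\Gamma$ is a set of increasing convex functions, each with slopes on both sides of $1$, and $\rho$ is assumed finite. When $\Gamma$ is a singleton, $\rho$ is an optimized certainty equivalent (OCE).

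An insurer usually holds many lines $X\in\mathbb R_+^m$ and reinsures an aggregate $Z=\alpha^\top X$, where $\alpha\in\mathbb R^m_+$. Let $\mathcal S(\mu,\Sigma)$ be the set of laws on $\mathbb R^m_+$ with mean $\mu$ and covariance matrix $\Sigma$. For a safety loading $\theta>0$, the multi-line problem is

$$V=\inf_{d\in[0,\infty]}J(d),\qquad J(d)=\sup_{F\in\mathcal S(\mu,\Sigma)}\rho^F\big(Z\wedge d+(1+\theta)\mathbb E^F[(Z-d)_+]\big).\tag{1}$$

To solve it, one must know which laws $Z$ can have. On $\mathbb R^m$, every law with the right mean and variance is possible. This is the *projection property* of Popescu (2007); see also Chen, He and Zhang (2011). Xie, Hu and Mao (2026, Corollary 4) apply it to (1). However, its proof does not preserve nonnegativity, and that corollary fails already for two uncorrelated lines (Section 5). Their univariate results are not affected.

Moment problems on $\mathbb R^m_+$ lead to completely positive programs (Natarajan, Teo and Zheng, 2011; see also Unluturk, Padmanabhan and Natarajan, 2026). Guo et al. (2023) found the worst-case stop-loss premium for two lines. In general, tight probability bounds are NP-hard to compute (Bertsimas and Popescu, 2005), and membership in the completely positive cone is NP-hard to decide (Dickinson and Gijben, 2014). These results do not say when projection remains valid, or how badly it can fail for moments that come from data.

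We answer both questions in terms of the largest coefficient of variation, $1/r$.

- **Low volatility (Theorem 1).** If $r^2\ge1+2\ln(2m)$, the projection property holds on an explicit maximal interval, for every correlation matrix and every $\alpha$. The condition allows coefficients of variation up to $0.37$ for ten lines and $0.24$ for a thousand.
- **Beyond the threshold (Theorem 2).** If only $r^2\ge c\ln m$ is assumed, with $c<2$, the set of standardized aggregate laws can be any rational polytope of such laws. Any two strictly nested polytopes are NP-hard to distinguish. For example, one may be a single law, and the other may consist of all standardized laws on a fine grid.

Thus the constant $2$ marks both a structural and a computational transition. Theorem 2 is asymptotic, and its portfolios are very large. We do not determine the lower-order terms of the threshold.

The proofs use several known ideas. Lemma 1 is the dual form of the rounding argument of Nemirovski, Roos and Terlaky (1999). Discretized spheres give logarithmic lower bounds for related rounding problems (Alon et al., 2006), and we use the covering estimate of Wyner (1967). To hide information from a covariance matrix, we adapt the "computation in the head" of Ishai et al. (2007), with replicated secret sharing as in Maurer (2006). De Loera and Onn (2006) proved a universality theorem in a similar spirit for transportation polytopes.

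Section 2 determines when the projection property holds in full. Sections 3 and 4 treat the two sides of the threshold, and Section 5 gives numerical examples. All proofs are in the Appendix.

## 2 The Projection Property

Let $\mu\in\mathbb R^m_+$ and $\Sigma\succeq0$. Write $\mu_Z=\alpha^\top\mu$ and $\sigma_Z^2=\alpha^\top\Sigma\alpha$, and assume $\sigma_Z>0$. Define

$$r=\min_{i:\Sigma_{ii}>0}\frac{\mu_i}{\sqrt{\Sigma_{ii}}}.$$

Let $\mathcal G$ be the set of laws on $\mathbb R$ with mean $0$ and variance $1$. Our main object is

$$\mathcal A=\Big\{\text{law of }\frac{Z-\mu_Z}{\sigma_Z}\text{ under }F:\ F\in\mathcal S(\mu,\Sigma)\Big\}\subseteq\mathcal G.$$

We write $W_1$ for the 1-Wasserstein distance and $|\cdot|$ for the Euclidean norm.

Let $S(\mu_Z,\sigma_Z)$ be the set of laws on $\mathbb R_+$ with mean $\mu_Z$ and variance $\sigma_Z^2$. Define $\bar J(d)$ as in (1), but with the law of $Z$ ranging over $S(\mu_Z,\sigma_Z)$. Then $J\le\bar J$, and $\bar J$ is the quantity computed by the three-point reduction.

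**Proposition 1.** *Suppose that all entries of $\alpha$ are positive and $\mathcal S(\mu,\Sigma)\neq\emptyset$. Every law in $S(\mu_Z,\sigma_Z)$ is the law of $Z$ under some $F\in\mathcal S(\mu,\Sigma)$ if and only if $\Sigma\alpha$ is proportional to $\mu$.*

The condition holds for equally weighted exchangeable lines, but it fails for generic data when $m\ge2$. We therefore look for an interval on which projection is valid. Put

$$\beta=\Sigma\alpha/\sigma_Z,\qquad I=\{u\in\mathbb R:\mu+u\beta\in\mathbb R^m_+\}.$$

This is the interval on which the linear regression of $X$ on the standardized aggregate is nonnegative. The Cauchy–Schwarz inequality gives $\beta\beta^\top\preceq\Sigma$, so $I\supseteq[-r,r]$.

## 3 Low-volatility portfolios

### 3.1 Reformulation

**Theorem 1.** *Suppose that $r^2\ge1+2\ln(2m)$. Then $\mathcal S(\mu,\Sigma)\ne\emptyset$, and the following statements hold.*

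*(i) The set $\mathcal A$ contains every $G\in\mathcal G$ supported in $I$. No larger interval has this property.*

*(ii) Every $G\in\mathcal G$ is within $W_1$-distance $2/r$ of $\mathcal A$.*

*(iii) If all $\ell\in\Gamma$ have slopes at most $L$, then*

$$0\le\bar J(d)-J(d)\le\frac{2\max\{L,1+\theta\}}{r}\,\sigma_Z\qquad\text{for all }d\in[0,\infty].$$

In particular, the error of the three-point reduction, measured in units of $\sigma_Z$, vanishes as $m\to\infty$. This holds uniformly in the correlations, the weights and the deductible.

The theorem follows from a lifting result. It is a multi-line counterpart of Proposition 2 of Xie, Hu and Mao (2026), which replaces a variance equality by an inequality.

**Proposition 2.** *Let $X'\ge0$ have mean $\mu$ and a covariance matrix $\Sigma'\preceq\Sigma$ of rank $k$. If $r^2\ge k+2\ln(2m)$, then, on an extension of the probability space, there is $X\ge0$ with covariance matrix $\Sigma$ and $\mathbb E[X\mid X']=X'$.*

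### 3.2 Examples

Proposition 2 also gives exact formulations. Let $\rho$ be the OCE of a piecewise linear loss function $\ell$ with $K$ pieces. If some slope of $\ell$ exceeds $1+\theta$, choose $h$ with $1+\theta\in\partial\ell(h)$. Otherwise put $h=\infty$. The function

$$\ell_\theta(y)=\ell(y\wedge h)+(1+\theta)(y-h)_+$$

is convex with at most $K$ pieces, so we can write $\ell_\theta(y)=\max_{j\le K}(a_jy+b_j)$.

**Proposition 3.** *Suppose that $r^2\ge K-1+2\ln(2m)$. Then $V=\min_t g(t)$, where $g(t)$ is the value of the following semidefinite program in $p\in\mathbb R^K_+$ and $Y=(y_1,\dots,y_K)\in\mathbb R_+^{m\times K}$:*

$$\begin{aligned}\max\quad& t+\sum_{j=1}^K\big(a_j\alpha^\top y_j+(b_j-a_jt)p_j\big)\\ \text{s.t.}\quad&\sum_jp_j=1,\qquad\sum_jy_j=\mu,\qquad\begin{pmatrix}\Sigma+\mu\mu^\top&Y\\Y^\top&\operatorname{diag}(p)\end{pmatrix}\succeq0.\end{aligned}$$

*The function $g$ is convex. If $t^*$ minimizes it, then $d^*=t^*+h$ is an optimal deductible.*

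The case $K=2$ includes mean-CVaR,

$$\rho(Y)=\eta_1\mathbb E[Y]+(1-\eta_1)\mathrm{CVaR}_\xi(Y),\qquad \xi=\frac{\eta_2-1}{\eta_2-\eta_1},\quad 0\le\eta_1<1<\eta_2.\tag{2}$$

If $\eta_2\le1+\theta$, buying no reinsurance is optimal. For $\eta_2>1+\theta$, put

$$\theta^*=\frac{\theta}{1-\eta_1},\qquad u^*=\frac{\theta^*-1}{2\sqrt{\theta^*}},\qquad v^*=\sqrt{\theta(1-\eta_1)}.$$

We call $V-\mu_Z$ the *risk margin*.

**Corollary 1.** *Let $\rho$ be given by (2) with $\eta_2>1+\theta$, and let $\mathcal S(\mu,\Sigma)\neq\emptyset$. Then*

$$0\le V-\mu_Z\le v^*\sigma_Z.\tag{3}$$

*If $r^2\ge\max\{1+2\ln(2m),\theta^*,1/\theta^*\}$, the upper bound is an equality and $d^*=\mu_Z+u^*\sigma_Z$ is optimal.*

This deductible is the univariate one of Xie, Hu and Mao (2026, Proposition 4).

## 4 Portfolios beyond the threshold

### 4.1 Universality

Call $G\in\mathcal G$ *rational* if it is finitely supported, with rational atoms and probabilities. A *rational polytope* is the convex hull of a nonempty finite set of rational laws in $\mathcal G$. A *sample* is a finite list of rational vectors, and its moments are those of its empirical distribution. We write $|\varphi|$ for the number of connectives in a Boolean formula $\varphi$.

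**Theorem 2.** *Fix $c\in(0,2)$ and rational polytopes $\mathcal K_0\subseteq\mathcal K_1$. There is a deterministic polynomial-time algorithm that maps a Boolean formula $\varphi$ to a sample in $\mathbb R^m_+$, with $m\ge|\varphi|$, such that the following holds. For the mean $\mu$ and covariance matrix $\Sigma$ of the sample, and $\alpha=(1,\dots,1)^\top$, we have $\sigma_Z=1$, $r^2\ge c\ln m$, and*

$$\mathcal A=\begin{cases}\mathcal K_0&\text{if }\varphi\text{ is unsatisfiable},\\ \mathcal K_1&\text{if }\varphi\text{ is satisfiable}.\end{cases}$$

Taking $\mathcal K_0=\mathcal K_1$ shows, without any complexity assumption, that every rational polytope occurs. In particular, means and covariances may determine the aggregate law completely, and that law may have arbitrarily many atoms. So the leading constant $2$ in Theorem 1 is optimal. Moreover, every convex univariate uncertainty set with fixed mean and variance occurs approximately, up to location and scale.

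**Corollary 2.** *Let $c\in(0,2)$ and $\delta>0$, and let $\mathcal K\subseteq\mathcal G$ be nonempty and convex. There are portfolios with arbitrarily large $m$ and $r^2\ge c\ln m$ for which the Hausdorff $W_1$-distance between $\mathcal A$ and $\mathcal K$ is at most $\delta$.*

The covariance matrices in Theorem 2 are singular. The next result shows that the construction tolerates errors of inverse polynomial size in the moments.

**Proposition 4.** *In Theorem 2, there is a constant $C=C(c,\mathcal K_0,\mathcal K_1)$ with the following property. Suppose that $\varphi$ is unsatisfiable and $0<\varepsilon\le1$. If all first and second moments of $X'\ge0$ are within $\varepsilon$ of those of the sample, then the law of $\alpha^\top X'-\mu_Z$ is within $W_1$-distance $m^C\varepsilon^{1/16}$ of $\mathcal K_0$.*

### 4.2 Examples

For mean-CVaR, the whole interval in (3) is hard to resolve.

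**Corollary 3.** *Fix $c\in(0,2)$, and let $\rho$ be given by (2) with $\eta_2>1+\theta$. Consider problem (1) with unit weights and the moments of a given nonnegative sample satisfying $\Sigma\succ0$ and $r^2\ge c\ln m$.*

*(i) For each $\delta\in(0,v^*/2)$, it is NP-hard to distinguish $V-\mu_Z\le\delta\sigma_Z$ from $V-\mu_Z\ge(v^*-\delta)\sigma_Z$.*

*(ii) For some $\delta>0$, it is NP-hard to find a deductible $d$ with $J(d)\le V+\delta\sigma_Z$.*

For $c>2$ and all large $m$, Corollary 1 solves the same problem in closed form.

## 5 Numerical examples

We use mean-CVaR with the parameters of Xie, Hu and Mao (2026): $\theta=0.2$, $\eta_1=0.3$ and $\eta_2=1.8$. Then $\theta^*=2/7$, $u^*\approx-0.668$ and $v^*\approx0.374$. For $m\ge2$, the condition of Corollary 1 reduces to that of Theorem 1. The closed form is therefore exact, for all correlations, when the coefficients of variation do not exceed the following values.

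| Number of lines | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Coefficient of variation | 0.51 | 0.37 | 0.29 | 0.24 |

One volatile line can invalidate the formula. Take two uncorrelated lines with unit weights, means $(10,1)$ and standard deviations $(1,3)$. The two-point law in the proof of Corollary 1 belongs, after rescaling, to $S(11,\sqrt{10})$. Hence $\bar J(d)\ge11+\sqrt{1.4}>12.18$ for every $d$.

On the other hand, every feasible vector satisfies

$$\mathbb E[(Z-9)_+]\le\mathbb E[(X_1-9)_+]+\mathbb E[X_2]\le\tfrac12(1+\sqrt2)+1.$$

Since $\mathrm{CVaR}_\xi(Z\wedge 9)\le9$, we obtain

$$J(9)\le0.3\cdot11+0.7\cdot9+0.9\big(\tfrac12(1+\sqrt2)+1\big)<11.59.$$

The projection formula thus overstates the risk margin by a factor of more than two.

## Appendix

### EC.1 Proof of Section 2

**Proof of Proposition 1.** Put $z=(\mu_Z^2+\sigma_Z^2)/\mu_Z$. The set $S(\mu_Z,\sigma_Z)$ contains a law on $\{0,z\}$. If $Z$ has this law, then $X=0$ on $\{Z=0\}$, so $\mathbb E[ZX]=z\mu$. Hence $\Sigma\alpha=(z-\mu_Z)\mu$.

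Conversely, suppose that $\Sigma\alpha$ is proportional to $\mu$. The factor must be $z-\mu_Z$. Take a feasible $X_0$, put $Z_0=\alpha^\top X_0$, and let $Q$ have the law of $X_0/Z_0$ under the measure with density $Z_0^2/\mathbb E[Z_0^2]$. Then $Q\ge0$, $\alpha^\top Q=1$, and

$$\mathbb E[Q]=\frac{\mathbb E[Z_0X_0]}{\mathbb E[Z_0^2]}=\frac{\mu}{\mu_Z},\qquad\mathbb E[QQ^\top]=\frac{\mathbb E[X_0X_0^\top]}{\mathbb E[Z_0^2]}.$$

If $Z$ is independent of $Q$ and has a law in $S(\mu_Z,\sigma_Z)$, then $X=ZQ$ is feasible and has aggregate $Z$. ∎

### EC.2 Proofs of Section 3

#### EC.2.1 Proofs of Section 3.1

Put $\kappa=\sqrt{2\ln(2m)}$.

**Lemma 1.** *Every $m\times m$ matrix $C\succeq0$ is the covariance matrix of a centered vector $W$ with $|W_i|\le\kappa\sqrt{C_{ii}}$ for all $i$.*

*Proof.* Assume $C\ne0$, and write $C=AA^\top$, where $A$ has full column rank and rows $a_i$. The set

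$$P=\{x:|\langle a_i,x\rangle|\le\kappa|a_i|\text{ for all }i\}$$

is compact. We claim that the identity matrix lies in $\operatorname{conv}\{xx^\top:x\in P\}$.

Otherwise, separation gives a symmetric $B$ with $x^\top Bx<\operatorname{tr}B$ on $P$. Let $x=\sum_l\pm e_l$, with independent fair signs and an orthonormal eigenbasis $(e_l)$ of $B$. Then $x^\top Bx=\operatorname{tr}B$ for every choice of signs. Chernoff's bound gives

$$\mathbb P(|\langle a_i,x\rangle|>\kappa|a_i|)<2e^{-\kappa^2/2}=1/m.$$

So some choice of signs puts $x$ in $P$, a contradiction.

Hence some random $x\in P$ has identity second-moment matrix. Take $W=\pm Ax$ with an independent fair sign. ∎

**Proof of Proposition 2.** Write $X'=\mu+BU$, where $U\in\mathbb R^k$ is centered with identity covariance and $BB^\top=\Sigma'$. Apply Lemma 1 to $C=\Sigma-\Sigma'$, taking $W$ independent of $U$. Since $\mathbb E[(r^2-|U|^2)_+]\ge r^2-k\ge\kappa^2$, we may define

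$$X=X'+s(U)W,\qquad s(U)=\left(\frac{(r^2-|U|^2)_+}{\mathbb E[(r^2-|U|^2)_+]}\right)^{1/2}.$$

Then $\mathbb E[X\mid X']=X'$. As $\mathbb E[s(U)^2]=1$, the covariance matrix of $X$ is $\Sigma'+C=\Sigma$.

If $|U|\ge r$, then $X=X'\ge0$. If $|U|<r$, the Cauchy–Schwarz inequality gives

$$|X_i-\mu_i|\le|U|\sqrt{\Sigma'_{ii}}+\sqrt{r^2-|U|^2}\,\sqrt{C_{ii}}\le r\sqrt{\Sigma_{ii}}\le\mu_i.$$

Thus $X\ge0$ in both cases. ∎

**Proof of Theorem 1.** (i) Let $U\sim G$ be supported in $I$. Such laws exist because $r>1$. Apply Proposition 2 to $X'=\mu+\beta U$. The resulting $X$ is feasible, and $\mathbb E[Z\mid U]=\mu_Z+\sigma_ZU$ has the same variance as $Z$. Therefore $Z=\mu_Z+\sigma_ZU$, and $G\in\mathcal A$.

Now let $u\notin I$, and consider the law in $\mathcal G$ with atoms $u$ and $-1/u$. If a standardized aggregate $U$ had this law, then $\mathbb E[X\mid U]$ would be affine in $U$, and hence equal to $\mu+\beta U$. This contradicts $X\ge0$. Since $-1/u\in I$, the interval $I$ is maximal.

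(ii) Let $U\sim G$. Clip $U$ to $[-r/2,r/2]$ and subtract the mean, obtaining $T$. Because $(|U|-r/2)_+\le U^2/(2r)$, we have $\mathbb E|U-T|\le1/r$ and $|T|\le r$. Also $v:=\mathbb E[T^2]\le1$.

Independently, with probability $q=(1-v)/(r^2-v)\le r^{-2}$, replace $T$ by $\pm r$ with a fair sign. This costs $qr\le1/r$ in $L^1$. The resulting law is in $\mathcal G$ and is supported in $[-r,r]$, so it lies in $\mathcal A$.

(iii) The functional $\rho$ is $L$-Lipschitz in $L^1$, and

$$|z\wedge d-z'\wedge d|+|(z-d)_+-(z'-d)_+|=|z-z'|.$$

So the objective in (1) is $\max\{L,1+\theta\}$-Lipschitz in the law of $Z$ with respect to $W_1$. Now apply (ii). ∎

#### EC.2.2 Proofs of Section 3.2

**Proof of Proposition 3.** We first show that

$$g(t)=\sup_{F\in\mathcal S(\mu,\Sigma)}\{t+\mathbb E^F[\ell_\theta(Z-t)]\}.\tag{4}$$

The matrix inequality says that $y_j=0$ whenever $p_j=0$, and that $\sum_{p_j>0}y_jy_j^\top/p_j\preceq\Sigma+\mu\mu^\top$.

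Given $F$, partition the probability space into events $A_j$ on which the $j$th piece of $\ell_\theta(Z-t)$ is active. By Jensen's inequality, $p_j=\mathbb P(A_j)$ and $y_j=\mathbb E[X1_{A_j}]$ are feasible. They have the same objective value as $F$.

Conversely, a feasible $(p,Y)$ defines a vector $X'$ equal to $y_j/p_j$ with probability $p_j$. Its covariance matrix is dominated by $\Sigma$ and has rank at most $K-1$. Proposition 2 and Jensen's inequality give a law $F$ with at least the same objective value. This proves (4), and with it the convexity of $g$.

The expression in braces in (4) is at least $t+\ell_\theta(\mu_Z-t)$, which tends to infinity with $|t|$. At $t=0$ it is bounded uniformly in $F$. We may therefore restrict $t$ to a compact interval. The expression is continuous and convex in $t$ and affine in $F$, so the minimax theorem (Fan, 1953) allows us to exchange $\min_t$ and $\sup_F$.

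Since $\ell_\theta\le\ell$ and $\ell_\theta$ is $(1+\theta)$-Lipschitz,

$$\ell(z\wedge d-t)+(1+\theta)(z-d)_+\ge\ell_\theta(z-t),$$

with equality when $d=t+h$. The inequality gives $V\ge g(t^*)$, and the equality gives $J(t^*+h)\le g(t^*)$. Finally, $t^*+h\ge0$, because $g$ has slope $-\theta$ on $(-\infty,-h)$. ∎

**Proof of Corollary 1.** For $U\sim G\in\mathcal G$, put $\psi(G,u)=\rho(U\wedge u)+(1+\theta)\mathbb E[(U-u)_+]$. Then

$$J(\mu_Z+\sigma_Zu)=\mu_Z+\sigma_Z\sup_{G\in\mathcal A}\psi(G,u).$$

Since $\rho\ge\mathbb E$, we have $\psi\ge0$. The bounds $\mathrm{CVaR}_\xi(U\wedge u)\le u$ and $\mathbb E|U-u|\le\sqrt{1+u^2}$ give

$$\psi(G,u)\le\bar\psi(u):=(1-\eta_1)\Big(u+\frac{1+\theta^*}{2}\big(\sqrt{1+u^2}-u\big)\Big).\tag{5}$$

The function $\bar\psi$ is strictly convex, with minimum $v^*$ at $u^*$. A negative deductible is never better than $d=0$, so (3) follows.

For $a>0$, let $H_a\in\mathcal G$ have atoms $-a$ and $1/a$. The upper atom has probability $p_a=a^2/(1+a^2)$. The function $\psi(H_a,\cdot)$ equals $\theta a$ at $-a$. On the three intervals determined by the atoms, its slopes are

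$$-\theta,\qquad\min\{\eta_2p_a,\ \eta_1p_a+1-\eta_1\}-(1+\theta)p_a,\qquad0.\tag{6}$$

The middle slope is positive if $a^2<1/\theta^*$ and zero if $a^2=1/\theta^*$. In the latter case the minimum of $\psi(H_a,\cdot)$ is $v^*$. Under the stated condition on $r$, this law belongs to $\mathcal A$ by Theorem 1. Together with (5), this proves the claim. ∎

### EC.3 Proofs of Section 4

#### EC.3.1 Proofs of Section 4.1

We first construct nonnegative variables $1-\langle w,\Xi\rangle$ of nearly critical volatility. Their moments will force at least one of them to vanish at every outcome.

**Lemma 2.** *For each $c'\in(0,2)$ there are constants $\lambda,R>0$ with the following property. For each perfect square $s\ge1$, one can construct in time $e^{O(s)}$ a set $\mathcal W=-\mathcal W$ of at most $e^{\lambda s}$ rational vectors, and a sample whose uniformly chosen entry $\Xi$ satisfies:*

*(a) $\mathbb E[\Xi]=0$, $|\Xi|=R$, and $\langle w,\Xi\rangle\le1$ for all $w\in\mathcal W$;*

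*(b) $\max_{w\in\mathcal W}\langle w,x\rangle\ge|x|/R$ for all $x$;*

*(c) $\operatorname{Var}\langle w,\Xi\rangle\le1/(c'\lambda s)$ for all $w\in\mathcal W$.*

*Proof.* We begin in a fixed dimension $b$. Wyner (1967) showed that, for each $\gamma\in(0,1)$, there are sets $\mathcal V$ of unit vectors in $\mathbb R^b$ with $\max_{v\in\mathcal V}\langle v,x\rangle\ge\gamma|x|$ for all $x$ and

$$\ln|\mathcal V|\le-\tfrac b2\ln(1-\gamma^2)+o(b),\qquad b\to\infty.\tag{7}$$

Let $q$ be a positive integer and $\omega=1+1/q$. Replace the vectors by nearby rational vectors of norm at most $1$, so that $\max_v\langle v,x\rangle\ge\gamma|x|/\omega$.

Take $b=2^n$ and index the coordinates by $\mathbb F_2^n$. The maps

$$x\mapsto\pm\big((-1)^{y\cdot z}x_{z+y'}\big)_{z},\qquad y,y'\in\mathbb F_2^n,$$

form a group of $2b^2$ signed permutations. Close $\mathcal V$ under this group, which preserves (7).

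Let $P=\{x:\langle v,x\rangle\le1\text{ for all }v\in\mathcal V\}$, and let $R\le\omega/\gamma$ be the largest norm on $P$. Then $\max_v\langle v,x\rangle\ge|x|/R$ for all $x$. The largest norm is attained at a vertex, which is rational. Apply a uniformly random group element to that vertex, and call the result $\zeta$. Then $\zeta\in P$, $|\zeta|=R$ and $\mathbb E[\zeta]=0$. Averaging over $y$ and $y'$ gives $\mathbb E[\zeta\zeta^\top]=(R^2/b)\,\mathrm{Id}$.

Put $\lambda=\ln|\mathcal V|+\ln(e(q+2))$. By (7), choosing $q$ large, $\gamma$ small and then $b$ large gives

$$\gamma^2b/\omega^4\ge c'\lambda.\tag{8}$$

All of these objects depend only on $c'$.

We now combine $s$ copies. Let $\mathcal N$ be the set of $a\in[0,1]^s$ with $|a|\le\omega$ whose entries are multiples of $1/(q\sqrt s)$. Define

$$\mathcal W=\{(a_1v_1,\dots,a_sv_s):a\in\mathcal N,\ v_l\in\mathcal V\}\subset(\mathbb R^b)^s.$$

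The integers $q\sqrt s\,a_l$ sum to at most $(q+1)s$. Hence $|\mathcal N|\le\binom{(q+2)s}{s}\le(e(q+2))^s$, and $|\mathcal W|\le e^{\lambda s}$.

Let $\Xi$ equal $\zeta$ in one uniformly chosen copy and zero in the others. Then (a) holds.

For (b), let $x=(x_1,\dots,x_s)$ be a unit vector. Rounding each $|x_l|$ up to the grid gives $a\in\mathcal N$. For suitable $v_l$,

$$\sum_la_l\langle v_l,x_l\rangle\ge\sum_l|x_l|^2/R=1/R.$$

Finally, $\operatorname{Var}\langle w,\Xi\rangle\le|a|^2R^2/(bs)\le\omega^4/(\gamma^2bs)$, so (c) follows from (8). ∎

**Proof of Theorem 2.** The first three steps produce a nonnegative vector whose moments allow exactly the required laws. The fourth lowers its volatility.

*Step 1: describing the polytopes by pairwise laws.* Write $\mathcal K_i=\operatorname{conv}\{G_1,\dots,G_{k_i}\}$ for $i=0,1$, with rational $G_k$ and $k_0\le k_1$. A *state* is a pair $(k,u)$, where $k\le k_1$ and $u$ is an atom of $G_k$. Each state $(k',u')$ defines a *test function*

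$$f(k,u)=1_{\{k=k'\}}\big(1_{\{u=u'\}}-G_{k'}(\{u'\})\big).$$

Call a random state *balanced* if every test function has mean zero. Equivalently, $u$ has conditional law $G_k$ given $k$.

Choose a rational $\Delta>0$ and an integer $n\ge1$ such that $n+u/\Delta$ and all $n+f(k,u)/\Delta$ lie in $\{0,\dots,2n\}$, for all states. A *record* consists of a state, an assignment to the variables of $\varphi$, a string $b^0\in\{0,1\}^{2n}$, and two strings $b^f,c^f\in\{0,1\}^{2n}$ for each test function $f$. The bits of these strings are called *open*. A record is *accepted* if:

- $b^0$ has $n+u/\Delta$ ones;
- for each $f$, the strings $b^f$ and $c^f$ differ in $n+f(k,u)/\Delta$ places;
- either $k\le k_0$, or the assignment satisfies $\varphi$.

A *standard* random record has a balanced state, a fixed assignment, and open bits that are uniform given the state and the first two conditions.

The pairwise laws of the open bits are the same for all standard records. Indeed, $b^0$ is exchangeable, so its pairwise laws are determined by $\mathbb E[u]=0$ and $\mathbb E[u^2]=1$. Each $c^f$ is uniform and independent of the state, of $b^f\oplus c^f$, and of the remaining strings. Each bit of $b^f\oplus c^f$ is fair because $\mathbb E[f]=0$, and each bit of $b^0$ is fair. Hence every other pair of distinct open bits is uniform on $\{0,1\}^2$.

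Conversely, any random accepted record with these pairwise laws has $\mathbb P(b_i^f\ne c_i^f)=1/2$ for all $i$ and $f$. Its state is therefore balanced. We have proved:

(∗) *Over all random accepted records with the standard pairwise laws, the law of $u$ ranges exactly over $\mathcal K_0$ if $\varphi$ is unsatisfiable, and over $\mathcal K_1$ otherwise.*

*Step 2: checking acceptance without revealing the record.* Acceptance is decided by a polynomial-size circuit with gates of fan-in at most two. Introduce a variable for each input and each gate. Accepted records then correspond to the solutions of a system of equations over $\mathbb F_2$, each of degree at most two and in at most three variables. We may assume that every variable occurs in an equation.

Write each variable as a sum $x=\sum_Dx_D$ of ten *shares*, indexed by the two-element subsets $D$ of $\{1,\dots,5\}$. Say that party $i$ *sees* $x_D$ if $i\notin D$. Substitute the shares into an equation $e$ and expand. Two sets $D,D'$ cannot cover all five parties, so each monomial can be assigned to a party that sees all its factors. The equation becomes $\sum_{i=1}^5y_{e,i}=0$, where $y_{e,i}$ depends only on shares seen by $i$.

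For each $e$, introduce bits $g_{e,ij}=g_{e,ji}$ on the edges of the complete graph on the parties, and require

$$\sum_{j\ne i}g_{e,ij}=y_{e,i},\qquad i=1,\dots,5.\tag{9}$$

On a connected graph, such parity conditions are solvable if and only if their right-hand sides sum to zero. Thus (9) is solvable exactly when $e$ holds.

Form two kinds of *blocks* of bits.

- The *party block* $(e,i)$ contains the shares that $i$ sees of the variables of $e$, and the four bits $g_{e,ij}$.
- The *open block* of an open bit contains all ten of its shares.

Each block has at most 22 bits. *Encode* an accepted record by drawing the shares uniformly subject to their sums. Then draw the edge bits uniformly subject to (9), independently over the equations.

We claim that the joint law of any two blocks depends on the record only through the open bits of those of the two that are open blocks. To see this, choose $D$ containing the parties of the party blocks among the two. The shares with index other than $D$ are independent and uniform, whatever the record. These party blocks contain no share with index $D$. In an open block, that share is determined by the open bit and the other nine shares.

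It remains to consider the edge bits. Given the shares, the edge bits of $e$ incident to one or two specified parties are uniform subject to the conditions (9) at those parties. Indeed, the remaining parties form a connected graph, so every such choice extends, and in equally many ways. These conditions involve only shares in the corresponding blocks. This proves the claim.

*Step 3: passing to moments.* A *label* of a block is an assignment to its bits. Number all pairs (block, label) from $1$ to $M$. The number $M$ is polynomial in the length of $\varphi$, and $M\ge|\varphi|$. Two indices *conflict* if their labels disagree on a common bit. An index also conflicts with itself if its label violates (9). Put

$$\Phi(y)=\sum_{\text{blocks }B}\Big(\sum_{j\text{ a label of }B}y_j-1\Big)^2+\sum_{j,j'\text{ conflict}}y_jy_{j'}.$$

On $\mathbb R_+^M$ we have $\Phi\ge0$. The zeros of $\Phi$ there are the indicator vectors that select one label per block without conflict. Call these vectors *valid*.

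A valid vector determines shares and edge bits satisfying (9), and hence an accepted record. Each open bit of that record is a sum of coordinates $y_j$ in its open block. Moreover, $\sum_jy_j$ is the same for all valid vectors. Consequently, there are explicit weights $\gamma_j\in\{1,2\}$ such that, on valid vectors,

$$\sum_{j=1}^M\gamma_jy_j=\text{constant}+u/\Delta.\tag{10}$$

The weight $2$ goes to the labels of open blocks that set a bit of $b^0$ to one.

Consider the standard record with $k=1$ and the zero assignment. It is always accepted, and it is uniform on a list of constant length. Its encoding uses nine independent fair bits for each variable and six for each equation, the latter on the edges outside a fixed spanning tree. Given the record, each block depends on at most 33 of these bits.

Replace these bits by 66-wise independent fair bits. For example, evaluate a random polynomial of degree at most 65 at distinct points of a large enough field of characteristic two, and keep one binary coordinate of each value. The sample space has polynomial size, and the law of each pair of blocks is unchanged. We obtain a sample of valid vectors in polynomial time. Let $Y$ be a uniformly chosen entry.

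If $Y'\ge0$ has the first and second moments of $Y$, then $\mathbb E[\Phi(Y')]=0$. So $Y'$ is almost surely valid. Its record has the standard pairwise laws, since open bits are linear in $Y'$. Conversely, by Step 2, encoding any random accepted record with those pairwise laws gives a vector with the moments of $Y$. Thus (∗) describes exactly the laws of $u$ allowed by the moments of $Y$.

*Step 4: lowering the volatility.* Fix $c'\in(c,2)$. Apply Lemma 2 with $s$ the least square such that $s\ge A\ln(M+1)$, where $A$ is a large constant. Take $\Xi$ independent of $Y$. Put $Y_0=0$, $\gamma_0=1$ and $\nu=s\Delta/|\mathcal W|$. Define $m=|\mathcal W|(M+1)$ lines by

$$X_{w,j}=\nu\gamma_j\Big(1-\langle w,\Xi\rangle+\frac{Y_j}{s}\Big),\qquad w\in\mathcal W,\quad0\le j\le M.\tag{11}$$

These lines are nonnegative. Their law is given by the product of the two samples, which is computable in polynomial time because $s=O(\ln M)$. By Lemma 2,

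$$r^2\ge\Big(\frac1{c'\lambda s}+\frac1{s^2}\Big)^{-1}=\frac{c'\lambda s}{1+c'\lambda/s},\qquad\ln m\le\Big(\lambda+\frac1A\Big)s.$$

So $r^2\ge c\ln m$ if $A$ is large enough.

Write (11) as $X=\Lambda(\Xi,Y)$. The map $\Lambda$ is affine, and it is injective by Lemma 2(b). Since $\mathcal W=-\mathcal W$, the sum of the coordinates of $\Lambda(x,y)$ does not depend on $x$. By (10), this sum is $\mu_Z+u$ for valid $y$. In particular, $\sigma_Z=1$.

Now let $X'\ge0$ have the first and second moments of $X$. The squared distance to the range of $\Lambda$ is a quadratic polynomial vanishing at $X$. Hence $X'=\Lambda(\Xi',Y')$ almost surely, where $(\Xi',Y')$ has the moments of $(\Xi,Y)$.

The inequalities $X'_{w,0}\ge0$ and Lemma 2(b) give

$$|\Xi'|/R\le\max_w\langle w,\Xi'\rangle\le1.$$

Since $\mathbb E|\Xi'|^2=R^2$, both are equalities almost surely. For a maximizing $w$, the inequality $X'_{w,j}\ge0$ reads $Y'_j\ge0$. Thus $Y'\ge0$.

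Conversely, any $Y'\ge0$ with the moments of $Y$, together with an independent $\Xi$, gives a feasible vector $\Lambda(\Xi,Y')$. Step 3 now identifies $\mathcal A$ as claimed. ∎

**Proof of Corollary 2.** Rational laws are $W_1$-dense in $\mathcal G$. Indeed, approximate $G$ in the 2-Wasserstein distance by a finitely supported law with rational atoms and probabilities. Center it, and shrink it by a rational factor close to one so that its variance is at most one. Then restore the variance with atoms at $\pm B$, for a large integer $B$, as in the proof of Theorem 1(ii).

The set $\mathcal G$ is totally bounded in $W_1$, because its second moments are bounded. Choose a finite $\delta/2$-net of $\mathcal K$, and replace each member by a rational law within $\delta/2$. By the convexity of $W_1$, their convex hull is within Hausdorff distance $\delta$ of $\mathcal K$. Apply Theorem 2 with both polytopes equal to this hull, and with long formulas $\varphi$. ∎

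**Proof of Proposition 4.** Write $\lesssim$ for an inequality up to a fixed power of $m$. The coefficients of $\Lambda$ are $\lesssim1$. By Lemma 2(b), so is the Lipschitz constant of its inverse on its range. Put $\delta=\varepsilon^{1/16}$. We may assume that $\delta$ is below a small absolute constant, since otherwise the claim follows from $\mathbb E|X'|\lesssim1$.

Let $\Lambda(\Xi',Y')$ be the orthogonal projection of $X'$ onto the range of $\Lambda$. Let $D$ be the distance from $X'$ to this range, divided by $\nu$. Then $\mathbb E[D^2]\lesssim\varepsilon$, and the moments of $(\Xi',Y')$ differ from those of $(\Xi,Y)$ by $\lesssim\varepsilon$.

Put $T=\max_w\langle w,\Xi'\rangle$. Then $|\Xi'|/R\le T\le1+D$, so

$$\mathbb E[(1-T)_+^2]\le\mathbb E[(1-T^2)_+]\le\mathbb E[1-T^2]+\mathbb E[2D+D^2]\lesssim\varepsilon^{1/2}.$$

A maximizing $w$ gives $Y_j'/s\ge-D-(1-T)_+$. Hence the positive part $Y''$ of $Y'$ satisfies $\|Y''-Y'\|_{L^2}\lesssim\delta^4$. It follows that $\mathbb E[\Phi(Y'')]\lesssim\delta^4$, and so $\mathbb P(\Phi(Y'')>\delta^2)\lesssim\delta^2$.

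Suppose that $\Phi(Y'')\le\delta^2$. In each block, the coordinates sum to within $\delta$ of one. The largest is at least $2^{-23}$, so every other is at most $2^{23}\delta^2$. The labels of the largest coordinates cannot conflict when $\delta^2<2^{-46}$. They therefore define a valid vector $\hat Y$ with $|\hat Y-Y''|\lesssim\delta$.

On the remaining event, let $\hat Y$ be a fixed valid vector. There $|\hat Y-Y''|^2\lesssim1+\Phi(Y'')$. Combining the two events gives $\|\hat Y-Y'\|_{L^2}\lesssim\delta$.

Let $(\hat k,\hat u)$ be the state of $\hat Y$. Then $\|\alpha^\top X'-\mu_Z-\hat u\|_{L^2}\lesssim\delta$. The pairwise laws of the open bits differ from the standard ones by $\lesssim\delta$, so $|\mathbb E[f(\hat k,\hat u)]|\lesssim\delta$ for every test function $f$. Thus the law of $\hat u$ is at $W_1$-distance $\lesssim\delta$ from $\sum_k\mathbb P(\hat k=k)G_k$. This mixture lies in $\mathcal K_0$ because $\varphi$ is unsatisfiable. ∎

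#### EC.3.2 Proof of Section 4.2

**Proof of Corollary 3.** We use $\psi$, $\bar\psi$ and $H_a$ from the proof of Corollary 1, and first allow singular $\Sigma$.

(i) Choose a small rational $a>0$ and a rational $a'$ close to $1/\sqrt{\theta^*}$. Apply Theorem 2 with

$$\mathcal K_0=\{H_a\},\qquad\mathcal K_1=\operatorname{conv}\{H_a,H_{a'}\}.\tag{12}$$

If $\varphi$ is unsatisfiable, then $V-\mu_Z\le\theta a<\delta$. If it is satisfiable, then $V-\mu_Z\ge\inf_u\psi(H_{a'},u)>v^*-\delta$. The last inequality holds because $\psi$ is $\eta_2$-Lipschitz in $W_1$, uniformly in $u$.

(ii) Choose a rational $a\in(0,1/\sqrt{\theta^*})$ with $-a<u^*$. This is possible because $-1/\sqrt{\theta^*}<u^*$. Put $\tilde a=a+\sqrt{1+a^2}$. Then $\tilde a>1/\sqrt{\theta^*}$, so $p_{\tilde a}>1/(1+\theta^*)>1-\xi$. The atoms of $H_{\tilde a}$ are $-a\pm\sqrt{1+a^2}$. Hence (5) is an equality for this law at $u=-a$, and

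$$\psi(H_{\tilde a},-a)=\bar\psi(-a)>v^*.$$

Choose a rational $a'$ close to $\tilde a$. By continuity and (6), there are rational $\omega,\delta>0$ such that

$$\psi(H_{a'},u)\ge v^*+2\delta\quad\text{if }|u+a|\le\omega,\qquad\psi(H_a,u)\ge\theta a+2\delta\quad\text{if }|u+a|>\omega.$$

Use (12) again, and let $J(d)\le V+\delta$. If $\varphi$ is unsatisfiable, the second inequality forces $|d-\mu_Z+a|\le\omega$. If $\varphi$ is satisfiable, the first inequality and (3) force $|d-\mu_Z+a|>\omega$. So $d$ decides satisfiability.

It remains to make $\Sigma$ positive definite. Start with a constant in $(c,2)$ in place of $c$. Replace the empirical law $F_0$ by $(1-\tau)F_0+\tau F_1$, where $F_1$ is uniform on the origin and the $m$ unit vectors. Take $\tau=m^{-C'}$ for a large integer constant $C'$. The mixture is the law of a sample of polynomial size, and its covariance matrix is positive definite.

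The moments change by at most $\tau$ times a fixed power of $m$. All the original means are at least $\nu$, so $r^2\ge c\ln m$ still holds for large $C'$. Increasing $C'$ also makes the changes in $\mu_Z$ and $\sigma_Z$ smaller than any prescribed constant.

In the unsatisfiable case, Proposition 4 keeps all feasible aggregate laws, after centering, arbitrarily close to $H_a$. In the satisfiable case, each formerly feasible $F$ gives the feasible law $(1-\tau)F+\tau F_1$, whose aggregate law is arbitrarily close to that of $F$. The bound (3) still holds, and the objective is $W_1$-Lipschitz uniformly in $d$. The strict gaps in (i) and (ii) are therefore preserved. ∎
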